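# Thompson Sampling in Gilbert–Elliott Restless Bandits without Resets or Mixing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds against the optimal policy in restless bandits rely either on periodic resets or on constants such as the mixing time, the diameter and the bias span. These constants diverge as the arms slow down. We show that none of them is needed for positively correlated Gilbert–Elliott channels. With $K$ channels and a single run of $T$ rounds, a version of Thompson sampling has Bayesian regret at most $\mathrm{poly}(K,\log T)\sqrt T$ for every prior. The channels may be arbitrarily slow, or even absorbing. The minimax regret obeys the same bound, so its exponent in $T$ is that of i.i.d. bandits. The proof shows that the large errors in value caused by slow channels cancel between near-optimal policies.

## 1 Introduction

In a *restless bandit* (Whittle, 1988), every arm keeps evolving whether or not it is played. The standard partially observed example is a set of Gilbert–Elliott channels. Each channel moves between a good and a bad state, and the player sees only the channels in use. Planning with known parameters has been studied by Liu and Zhao (2010) and Guha et al. (2010), among others.

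With unknown parameters, Tekin and Liu (2012) and Liu et al. (2013) obtain logarithmic regret against the best fixed arms. Dai et al. (2011) compete with the optimal policy for identical channels, with constants that depend on the channel. Ortner et al. (2012) prove a general $\tilde O(\sqrt T)$ bound containing the product of the diameters of the arms, and ask whether the dependence on the diameters is necessary.

Jung and Tewari (2019) analyze Thompson sampling for two-state arms that are reset every $L$ rounds. Their Bayesian bound, $O(\sqrt{KL^3N^3T\log T})$ for $N$ active arms, is free of the transition probabilities. They leave open the problem without resets. Subsequent answers reintroduce constants of the chains. The bound of Jung et al. (2019) grows with the bias span and the mixing time. Those of Wang et al. (2020) depend on a spectral gap, and Barak et al. (2026) assume uniform ergodicity to learn the myopic policy.

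For channels that change state once in $\tau$ rounds, the diameter, the mixing time and the span can all be of order $\tau$. A bound of order $\tau\sqrt T$ says nothing once $\tau\ge\sqrt T$. There is an apparent reason for some such dependence: the expected total reward of a policy can only be estimated to within about $\sqrt{\tau T}$.

We show that the regret is nevertheless $\mathrm{poly}(K,\log T)\sqrt T$, with no resets and no dependence on $\tau$. For positively correlated channels, this answers the question of Jung and Tewari, and that of Ortner et al. with the finite-horizon optimum as the benchmark. Negative correlations bounded away from $-1$ are also covered. We know of no earlier $\sqrt T$ bound that is uniform over these channels.

The proof has three main steps.

1. Being told all the hidden states once is worth $O(K^2)$, however slow the channels are. The learner can therefore create its own episodes.
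2. If an arm's transition probabilities are known well enough, its contribution to the error in value is nearly the same for the true and the sampled policy. These contributions cancel.
3. If a near-optimal policy is very sensitive to an arm, it observes that arm in a way that supplies the accuracy required in step 2.

## 2 Problem setting

There are $K\ge2$ independent Markov chains $X_{t,k}\in\{0,1\}$. In round $t$ the learner chooses $A_t\in\{0,1\}^K$ with $N$ nonzero entries. It observes the states of the chosen arms and earns $A_t\cdot X_t$. Actions do not affect the chains, and the system is never reset.

Arm $k$ leaves state $x$ with probability $a_{k,x}$. Dropping the arm index, we write
$$q=a_0+a_1,\qquad \lambda=1-q,\qquad g_n=1+\lambda+\dots+\lambda^{n-1}.$$
A parameter $\theta$ lists the transition probabilities and the initial distribution of every arm. For $\gamma\in(0,1]$, let $\Theta_\gamma$ be the set of parameters with $\lambda_k\ge-1+\gamma$ for all $k$. Thus $\Theta_1$ contains all positively correlated channels, including i.i.d., absorbing and frozen ones.

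An arm has *context* $(x,n)$ if it was last observed $n$ rounds ago, in state $x$. It is then in state $1-x$ with probability
$$f(x,n)=a_xg_n .$$
Given $\theta$ and the history, the arms are independent with these laws. We use the same formula to define conditional laws after histories that have probability zero under $\theta$.

### 2.1 Bayesian regret and competitor policy

Let $V^\star_T(\theta)$ be the largest expected reward in $T$ rounds of a policy that knows $\theta$ and receives the same type of feedback as the learner. This competitor dominates every policy mapping of Jung and Tewari. For a known prior $Q$ on $\Theta_\gamma$, possibly correlated across arms, define
$$R(T;\theta^\star)=V^\star_T(\theta^\star)-\mathbb E_{\theta^\star}\sum_{t=1}^TA_t\cdot X_t,\qquad BR(T)=\mathbb E_{\theta^\star\sim Q}R(T;\theta^\star).$$

Two features of this formulation are needed for a uniform bound. First, the benchmark cannot be $T$ times the optimal long-run average, as in Ortner et al. If all channels start bad and flip at a rate much smaller than $1/T$, no policy approaches that benchmark.

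Second, actions must not affect the chains. Take $N=1$ and two arms that start good, with the bad state absorbing. Suppose one unknown arm stays good for as long as it is played, and every other transition leads to the bad state. A wrong first choice then costs $T-1$.

## 3 Algorithm

Let $L=\lceil\sqrt T\rceil$. We assume $L\ge16K$, since otherwise any learner has regret at most $16K^2\sqrt T$. Rounds within an episode are numbered $1,\dots,L$.

A *sweep* is a fixed sequence of $K$ actions whose $k$th action includes arm $k$. A *probe* is a triple $\zeta=(k,t,n)$, where $k$ is an arm, $1\le t\le L/2$, and $n\in\{1,2,4,\dots\}$ is at most $L/8$. The episode policy $\pi(\theta,\zeta)$ acts as follows.

- In rounds $t$, $t+n$ and $t+2n$, it plays a fixed action that includes arm $k$.
- In the last $K$ rounds, it plays a sweep.
- In every other round, it plays the action that is optimal under $\theta$ for the current contexts and the number of rounds left in the episode. This computation ignores the forced rounds and breaks ties by a fixed rule.

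> **Algorithm 1: Thompson sampling with sweeps and probes**
>
> 1. **Input** prior $Q$ and horizon $T$. Play a sweep.
> 2. **For** episodes $l=1,\dots,m=\lfloor (T-K)/L\rfloor$:
>    - Draw $\theta_l$ from the posterior and, independently, a uniform probe $\zeta_l$.
>    - Play $\pi(\theta_l,\zeta_l)$ for $L$ rounds and update the posterior.
> 3. Play arbitrarily in the remaining rounds.

This is posterior sampling (Thompson, 1933; Osband et al., 2013) with artificial episodes. It uses an exact planner and an exact posterior, and we make no claim about its running time.

## 4 Regret bound

We write $u\lesssim v$ if $u\le(K\gamma^{-1}\log T)^c\,v$ for an absolute constant $c$. The *time scale* of an arm is $\tau=\max\{1,\min\{L,1/q\}\}$. It satisfies
$$q\le2/\tau,\qquad \sum_{j<L}|\lambda|^j\le\tau/\gamma. \tag{1}$$
Within an episode, $\mathcal H_t$ denotes the history before round $t$.

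We couple two systems with parameters $\theta$ and $\theta'$ through common uniform variables. That is, $X_{t+1}=\mathbf 1\{U_t\le a_0+\lambda X_t\}$ for each arm, and likewise for $X'$. The mismatch probability $\psi(t)=\mathbb P(X_t\ne X'_t)$ of an arm then obeys
$$\psi(t+1)\le|\lambda|\psi(t)+\mathbb E\,|a_{X'_t}-a'_{X'_t}|. \tag{2}$$
The first lemma follows a simulated system, a device also used by Hong et al. (2023).

**Lemma 1 (Imitation).** *Let the initial pairs $(X_{1,k},X'_{1,k})$ be independent across arms, with known laws. For every policy on $X$, there is a randomized policy on $X'$ whose expected reward is smaller by at most $\sum_{t,k}\psi_k(t)$.*

*Proof.* The new policy copies the actions of the given one. When it observes $X'_{t,k}$, it draws $X_{t,k}$ from its conditional law under the coupling, given $X'_{t,k}$ and the last recorded pair of that arm, if any. It passes this draw to the given policy.

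Each pair is a Markov chain, and each coordinate is Markov in the joint filtration. By induction, the actions and recorded pairs have the same law as in the coupled system. The rewards differ only at mismatches. ∎

Fix $\theta$. Let $F_t(z)$ be the optimal expected reward in rounds $t,\dots,L$ for a player who is told once that $X_t=z$. Put $C_0=3K^2/\gamma$ and $C=6C_0$.

**Lemma 2 (Value of information).** *If $X_t$ has a known product law, a policy that is not told $X_t$ can earn $\mathbb EF_t(X_t)-C_0$. Moreover, after every history $\mathcal H_t$, the policy $\pi(\theta,\zeta)$ earns at least $\mathbb E[F_t(X_t)\mid\mathcal H_t]-C$ in rounds $t,\dots,L$.*

*Proof.* The first claim is trivial if at most $K$ rounds remain. Otherwise, play a sweep. Then draw a copy $Y$ of the states in rounds $t,\dots,t+K$ from their conditional law given the observations. The copy has the same law as $X$. Run the informed policy on $Y$, and imitate it from round $t+K$ onward by Lemma 1, conditionally on the observations and the copy.

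In round $t+K$, each version of an arm differs from its last observed state with probability at most $Kq$. By (2), the arm has at most $2Kq\sum_j\lambda^j\le2K$ expected mismatches from then on if $\lambda\ge0$, and at most $1/\gamma$ if $\lambda<0$. The total loss is at most $NK+2K^2/\gamma\le C_0$.

For the second claim, note that $F_t(z)\le N+\mathbb E[F_{t+1}(X_{t+1})\mid X_t=z]$. By the first claim, any single action followed by optimal play loses at most $N+C_0$. There are three probe rounds, and the final sweep loses at most $NK$. Finally, $C_0+3(N+C_0)+NK\le C$. ∎

Let $F_t^s$ be the informed optimum over rounds $t,\dots,s-1$. Lemma 2 also gives
$$-C_0\le F_t(z)-F_t^s(z)-\mathbb E[F_s(X_s)\mid X_t=z]\le0. \tag{3}$$

Now fix the starting contexts and the probe of an episode. Write $V^\theta_\pi$ for the expected reward of $\pi$ in this episode under $\theta$, and let
$$\Delta(\theta,\theta')=V^{\theta}_{\pi(\theta,\zeta)}-V^{\theta'}_{\pi(\theta,\zeta)}.$$
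A subscript $l$ refers to episode $l$.

**Lemma 3 (Regret decomposition).**
$$BR(T)\le N(K+L)+mC+\frac12\sum_{l=1}^m\mathbb E\big[\Delta_l(\theta_l,\theta^\star)+\Delta_l(\theta^\star,\theta_l)\big].$$

*Proof.* In each episode the competitor earns at most $\mathbb EF_1(X_1)$, where $X_1$ is the state in the first round of the episode. The law of this state does not depend on the actions. We may therefore condition on the learner's history, and Lemma 2 bounds this reward by $\mathbb EV^{\theta^\star}_{\pi(\theta^\star,\zeta_l)}+C$.

Given the history and the probe, $\theta^\star$ and $\theta_l$ are i.i.d. (Russo and Van Roy, 2014). Hence the regret of the episode is at most $C+\mathbb E\Delta_l(\theta_l,\theta^\star)$, and the two arguments of $\Delta_l$ can be exchanged. At most $K+L$ rounds lie outside the episodes. ∎

For an arm with context $(x,n)$, let $f$ and $f'$ be the values of $f(x,n)$ under $\theta$ and $\theta'$. Define
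$$h^2(x,n)=(\sqrt f-\sqrt{f'})^2+(\sqrt{1-f}-\sqrt{1-f'})^2.$$
Let $I$ be the sum of $h^2$ over all pulls of the episode. Let $\varepsilon^2(\theta,\theta',\zeta)$ be the expectation of $\min(1,I)$ when $\pi(\theta,\zeta)$ runs on $\theta'$. We denote by $\mathcal E$ the sum of $\varepsilon^2(\theta,\theta',\zeta)+\varepsilon^2(\theta',\theta,\zeta)$ and the average of this quantity over all probes.

One more term accounts for episodes that begin in a rare state. With $x_k$ the last observation of arm $k$ before the episode, let
$$B(\theta)=\sum_k\tau_k^2\,\mathbf 1\{1/L<q_k\le1,\ a_{k,1-x_k}\tau_k^3\le L\}.$$

**Lemma 4 (Cancellation).** *For all $\theta,\theta'\in\Theta_\gamma$, every probe, and all contexts left by a sweep,*
$$\Delta(\theta,\theta')+\Delta(\theta',\theta)\lesssim1+L\mathcal E+\sqrt{\mathcal E\,\big(L+B(\theta)+B(\theta')\big)}.$$

This is the main technical result, and it is proved in Appendix A. Bounding the two terms separately gives $L\sqrt{\mathcal E}$ in place of $\sqrt{L\mathcal E}$. That would lead to regret $T^{2/3}$ even with the best choice of $L$.

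**Lemma 5 (Total estimation error).** *Let $I_l$ be the value of $I$ in episode $l$ for the pair $(\theta_l,\theta^\star)$. Then $\sum_l\mathbb E\min(1,I_l)\lesssim1$.*

The proof is in Appendix B.

**Theorem 6 (Bayesian regret without resets or mixing).** *There is an absolute constant $c$ such that, for every $T\ge3$ and every prior on $\Theta_\gamma$, Algorithm 1 satisfies*
$$BR(T)\le(K\gamma^{-1}\log T)^c\sqrt T.$$
*In particular, $BR(T)\le(K\log T)^c\sqrt T$ for every prior on positively correlated channels.*

*Proof.* By exchangeability, $\mathbb E\mathcal E_l=4\,\mathbb E\min(1,I_l)$ and $\mathbb EB_l(\theta_l)=\mathbb EB_l(\theta^\star)$.

The observation $x_k$ preceding episode $l$ is made in a fixed round later than $(l-1)L$. If $1/L<q_k\le1$, it follows that
$$\mathbb P(x_k=x\mid\theta^\star)\le a_{k,1-x}\tau_k+e^{-(l-1)}.$$
Thus $\mathbb EB_l(\theta^\star)\le2K(L+L^2e^{-(l-1)})$, and $\sum_l\mathbb EB_l(\theta^\star)\lesssim T$. Lemmas 3–5 and the Cauchy–Schwarz inequality give
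$$BR(T)\lesssim L+m+L\sum_l\mathbb E\mathcal E_l+\sqrt{T\sum_l\mathbb E\mathcal E_l}\lesssim\sqrt T.\qquad∎$$

Since the prior is arbitrary, minimax duality turns this into a worst-case result, as in Lattimore and Szepesvári (2019).

**Corollary 7 (Minimax regret).** *For every $T\ge3$, some learner satisfies*
$$\sup_{\theta^\star\in\Theta_\gamma}R(T;\theta^\star)\le(K\gamma^{-1}\log T)^c\sqrt T.$$
*For $N=1$ and fixed $K$ and $\gamma$, the minimax regret is $\tilde\Theta(\sqrt T)$.*

*Proof.* There are finitely many deterministic learners for horizon $T$, and their regrets are bounded. By the minimax theorem, the smallest worst-case regret of a mixture of them equals the supremum of the optimal Bayesian regret over finitely supported priors. Theorem 6 bounds this supremum.

For the lower bound, $\Theta_\gamma$ contains all i.i.d. Bernoulli bandits. Their minimax regret is $\Omega(\sqrt{KT})$ for $N=1$ and $T\ge K$ (Auer et al., 2002). ∎

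## 5 Discussion and future directions

Slow Gilbert–Elliott channels make the value of a policy hard to estimate, but they do not change the exponent of the regret. Three questions remain.

1. We have not optimized the power of $K$, and the only lower bound used here is $\sqrt{KT}$.
2. The bound deteriorates as $\lambda\to-1$, where a channel alternates almost deterministically. The proof also does not cover arms with more than two states.
3. The analysis uses the planner only through the guarantee in Lemma 2. It would be valuable to obtain a similar result for an efficient planner, such as the Whittle index policy, against its own benchmark.

## A Proof of Lemma 4

Throughout, the policy is $\pi=\pi(\theta,\zeta)$. The symbols $\mathbb P,\mathbb E$ refer to $\theta$, and primed symbols refer to $\theta'$. Every statement has a mirror image, obtained by exchanging the parameters and using $\pi(\theta',\zeta)$. Put
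$$\Phi=1+\sqrt{L\mathcal E}+L\mathcal E.$$

If a pull in the episode has context $(x,n)$, we say that it ends a *gap from $x$ of length $n$*. Because of the sweeps, the gaps of an arm have total length at most $2L$, and fewer than $K$ rounds follow its last pull.

For each arm, let
$$\delta_x=a_x-a'_x,\quad\delta=\max_x|\delta_x|,\quad\rho_x=|\sqrt{a_x}-\sqrt{a'_x}|,\quad o_x=\sum_{t=1}^{L-1}\mathbb P(X_t=x).$$
Call the arm *balanced* if $\tau/\tau'\in[1/2,2]$. Call it *slow* if it is balanced and $\tau,\tau'\ge16$.

### A.1 Change of measure

List the $NL$ observations in order, sorting each round by arm. Let $P,P'$ be their laws, and let $\mathsf H^2=\sum(\sqrt P-\sqrt{P'})^2$. We need a truncated form of the Hellinger chain rule (cf. Foster et al., 2021).

**Lemma 8.** *We have $\mathsf H^2\lesssim\mathcal E$ and $\mathbb E\min(1,I)\lesssim\mathcal E$. For any function $Z$ of the observations,*
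$$|\mathbb E'Z-\mathbb EZ|\lesssim\sqrt{\mathcal E\,\mathbb EZ^2}+\mathcal E\|Z\|_\infty .$$
*If $Z\ge0$, then $\mathbb E'Z\lesssim\mathbb EZ+\mathcal E\|Z\|_\infty$.*

*Proof.* Let $I_{(i)}$ be the sum of $h^2$ over the first $i$ observations. It is determined by the first $i-1$ of them. Put
$$c_i=\mathbf 1\{I_{(i-1)}\le1<I_{(i)}\}+\tfrac12h_i^2\,\mathbf 1\{I_{(i)}\le1\},$$
so that $\sum_ic_i\le2\min(1,I)$.

Consider the sum of $\sqrt{PP'}\,\mathbf 1\{I_{(i)}\le1\}$ over strings of length $i$. It equals one for $i=0$. At step $i$ it drops by the sum of $\sqrt{PP'}\,c_i$ over strings of length $i-1$. Its final value is at most $1-\mathsf H^2/2$. By Cauchy–Schwarz,
$$\mathsf H^2\le4\sqrt{\mathbb E\min(1,I)\,\mathbb E'\min(1,I)}.$$
Here $\mathbb E'\min(1,I)\le\mathcal E$. The inequality $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ gives $\mathbb E\min(1,I)\le2\mathcal E+2\mathsf H^2$. Hence $\mathsf H^2\le33\mathcal E$.

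The remaining claims follow from the same inequality with $P$ and $P'$ exchanged, and from $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$. ∎

### A.2 Sensitivity to one arm

Fix arm $k$, and let $X_{t,-k}$ be the states of the other arms. Let $J_t(z)$ be the expected remaining reward of $\pi$ after $\mathcal H_t$ when the state vector is $z$. Then $J_t\le F_t$. Writing the state of arm $k$ first, define
$$\begin{aligned}
G_t&=F_t(1,X_{t,-k})-F_t(0,X_{t,-k}), & M_t&=\mathbb E[G_{t+1}\mid\mathcal H_{t+1}],\\
\sigma_t&=\mathbb E[J_t(1,X_{t,-k})-J_t(0,X_{t,-k})\mid\mathcal H_t], & b_t&=\mathbb P(X_{t,k}=1\mid\mathcal H_t),\\
w_t&=\max_x\mathbb E[(F_t-J_t)(x,X_{t,-k})\mid\mathcal H_t], & v_t&=b_t(1-b_t).
\end{aligned}$$
Values after round $L$ are zero. The variable $G_t$ depends neither on the policy nor on the path of arm $k$. Also, $M_t$ does not depend on the observation of arm $k$ in round $t$.

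At a pull of arm $k$ in round $t$, let $D_t$ be the increase in the conditional expected reward of the episode, under $\theta$, when this observation is $1$ instead of $0$. The conditioning is on all earlier observations in the list.

**Lemma 9.**

(a) *$|\sigma_t-\mathbb E[G_t\mid\mathcal H_t]|\le w_t$ and $v_tw_t\le C$.*

(b) *If the arm is pulled in round $t$, then $w_t\le N+C$ and $\sigma_t=\mathbb E[D_t\mid\mathcal H_t]$. Also, $D_t$ is within $1+C$ of $\lambda\,\mathbb E[M_t\mid\text{earlier observations}]$.*

(c) *Otherwise, $w_t\le N+\mathbb E[w_{t+1}\mid\mathcal H_t]$ and $\sigma_t=\lambda\,\mathbb E[\sigma_{t+1}\mid\mathcal H_t]$.*

(d) *$|G_t|,|M_t|,|D_t|,|\sigma_t|\lesssim\tau$.*

*Proof.* The two expectations in the definition of $w_t$ are nonnegative. Their average with weights $b_t$ and $1-b_t$ is at most $C$ by Lemma 2. This proves (a).

Next, $F_t-J_t$ is at most $N$ plus the conditional mean of $F_{t+1}-J_{t+1}$. If the arm is pulled, its state is part of $\mathcal H_{t+1}$, and Lemma 2 bounds this mean by $C$. The same lemma lets us replace $J_{t+1}$ by $F_{t+1}$ in $D_t$, with error at most $C$. Changing $X_{t,k}$ from $0$ to $1$ adds one unit of reward and adds $\lambda$ to the probability that $X_{t+1,k}=1$. This proves (b).

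If the arm is not pulled, the law of $\mathcal H_{t+1}$ does not depend on its state. This gives (c). Finally, Lemma 1 and (1) bound $G_t$, and the rest of (d) follows from (b) and (c). ∎

### A.3 What the probes measure

Couple each arm under $\theta$ and $\theta'$, starting from its last observation before the episode. Then $\psi(1)\le K\delta$.

**Lemma 10.**

(a) *For each $x$, $\min(\tau,\tau')(o_x+o'_x)\rho_x^2\lesssim L\mathcal E$.*

(b) *An unbalanced arm has a state $x$ with $o_x+o'_x\lesssim L\mathcal E$.*

(c) *A balanced arm satisfies $\tau^2\delta\sum_x(o_x+o'_x)|\delta_x|\lesssim L\mathcal E$.*

(d) *Every arm satisfies $\sum_{t\le L}\psi(t)^2\lesssim1+L\mathcal E$.*

*Proof.* We first claim that
$$\max_{L/2<t\le L}\mathbb P(X_t=x)\lesssim\frac1L\sum_{t\le L/2}\mathbb P(X_t=x). \tag{4}$$
For $\lambda\ge0$, the probability is either nonincreasing in $t$, or concave and nonnegative on $t\ge0$. Either property suffices. For $\lambda<0$, put $p=a_{1-x}/q\ge|\lambda|/2$. The probability is at most $3p$ at every positive lag, and at least $\gamma p$ at every even lag. This proves (4).

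The number of entries to a state exceeds the number of exits only if the path ends there. Hence, for $y=1-x$,
$$o_xa_x\le o_ya_y+\mathbb P(X_L=y)\lesssim o_y/\tau. \tag{5}$$

(a) Let $n$ be the largest power of two not exceeding $\max\{1,\min(\tau,\tau')/8\}$. Put $\phi_z=|\sqrt{f(z,n)}-\sqrt{f'(z,n)}|$. We claim that
$$n\rho_x^2\lesssim\phi_x^2+f(x,n)\phi_y^2. \tag{6}$$
This is immediate for $n=1$. Otherwise $nq,nq'\le1/8$, so $g_n,g'_n\in[n/2,n]$. On $\lambda\in[0,1]$ we have $dg_n/d\lambda\le g_n^2$ and $g_n\le\min(n,1/q)$. Thus, for all $n$ and all $\lambda,\lambda'\ge0$,
$$|\log(g_n/g'_n)|\le\min\{n|q-q'|,\ |\log(q/q')|\}. \tag{7}$$
Since $a_x=f(x,n)/g_n$, we obtain $\sqrt n\rho_x\lesssim\phi_x+\sqrt{f(x,n)}\,n|q-q'|$. Moreover, $f(0,n)+f(1,n)=1-\lambda^n$, so
$$n|q-q'|\le2|\lambda^n-\lambda'^n|\le4(\phi_0+\phi_1).$$
This proves (6).

The probe $(k,t,n)$ reveals $X_t$, $X_{t+n}$ and $X_{t+2n}$. If an observable event $E$ has an observable subevent with conditional probabilities $f$ and $f'$, the triangle inequality gives $\sqrt{P(E)}\,|\sqrt f-\sqrt{f'}|\le2\mathsf H$. Apply this to $E=\{X_t=x\}$ and to $E=\{X_t=x,X_{t+n}=y\}$. By (6),
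$$\mathbb P(X_t=x)\,n\rho_x^2\lesssim\mathsf H^2$$
for this probe, and the same holds with $\mathbb P'$. Averaging over probes and using Lemma 8 and (4) proves (a).

(b) Suppose $\tau>2\tau'$. Then $q'\ge1/\tau'>2q$, so some $x$ has $a'_x-\frac32a_x\ge q'/8$. For this state $\tau'\rho_x^2\gtrsim1$, and (a) applies.

(c) We have $|\delta_z|\lesssim\rho_z/\sqrt\tau\lesssim1/\tau$, so $\tau^2o_x\delta_x^2\lesssim\tau o_x\rho_x^2$. For the cross term, $|\delta_x|\le2\rho_x\sqrt{a_x}+\rho_x^2$ and (5) give
$$\tau^2o_x|\delta_x\delta_y|\lesssim\tau o_x\rho_x^2+\tau^2o_xa_x\rho_y^2\lesssim\tau o_x\rho_x^2+\tau o_y\rho_y^2.$$
The same bounds hold with $o'$. Now apply (a).

(d) For a balanced arm, (1), (2) and Young's convolution inequality give
$$\sum_t\psi(t)^2\lesssim\tau\psi(1)^2+\tau^2\sum_xo'_x\delta_x^2,$$
and (c) applies. For an unbalanced arm, a mismatch requires one of the two chains to be in the state found in (b). ∎

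### A.4 The direct bound

Let $e_t=b_t-b'_t$, with both beliefs evaluated on the same history. Telescope the conditional expected reward under $\theta$ along the observations with $I_{(i)}\le1$, and take the expectation under $\theta'$. This gives
$$\Big|\Delta(\theta,\theta')-\sum_k\Delta_k\Big|\le NL\,\mathbb P'(I>1)\lesssim L\mathcal E,\qquad \Delta_k=\mathbb E'\sum_{\substack{\text{pulls of }k\\ \text{with }I_{(i)}\le1}}e_tD_t. \tag{8}$$
Let $\Delta'_k$ be the mirror term, which belongs to $\Delta(\theta',\theta)$. Define
$$\mathcal V=\mathbb E\sum_{\text{pulls of }k}v_tM_t^2.$$

**Lemma 11.** *We have $|\Delta_k|\lesssim\Phi+\sqrt{\mathcal E\mathcal V}$. If the arm is not slow, then $|\Delta_k|\lesssim\Phi$.*

*Proof.* Let $Y=\sum_{\text{pulls}}v_tD_t^2$. A gap of length $n$ ends with $v_t\le nq$. Therefore $\sum_{\text{pulls}}v_t\le2Lq$ and $Y\lesssim L^2$. Lemmas 8 and 9(b) give $\mathbb E'Y\lesssim L+\mathcal V+L^2\mathcal E$.

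Since $|e_t|\le3h\sqrt{v_t}+h^2$, Cauchy–Schwarz gives $|\Delta_k|\lesssim\sqrt{\mathcal E\,\mathbb E'Y}+L\mathcal E$. This proves the first claim.

A balanced arm that is not slow has $\tau\le32$, so $\mathcal V\lesssim L$. For an unbalanced arm, note that $\mathbb E\sum_{\text{pulls}}v_t$ is at most the expected number of observed changes. This is at most $Kq+o_0a_0+o_1a_1$. By (5) and Lemma 10(b), $\mathcal V\lesssim L+L^2\mathcal E$. ∎

### A.5 The part that cancels

For $u,u'\ge0$, let $\operatorname{rel}(u,u')=|u-u'|/(u+u')$, with $\operatorname{rel}(0,0)=0$. This equals $\tanh(\frac12|\log(u/u')|)$, so it obeys the triangle inequality. Put
$$\eta_x=\operatorname{rel}(a_x,a'_x),\qquad\eta=\max_x\eta_x,\qquad\eta(x,n)=\operatorname{rel}(f(x,n),f'(x,n)).$$
A slow arm has $|q-q'|\le3\eta/\tau$ and $g_n\ge\min(n,\tau)/2$. Using (7), we obtain
$$|\eta(x,n)-\eta_x|\le\min\Big\{\frac{3n\eta}{2\tau},\ \operatorname{rel}(q,q')\Big\},\qquad h^2(x,n)\ge\tfrac12\eta(x,n)^2f(x,n). \tag{9}$$

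**Lemma 12.** *A slow arm satisfies $|\Delta_k+\Delta'_k|\lesssim\Phi+L\eta/\tau$.*

*Proof.* Let $d(b)=\delta_0(1-b)-\delta_1b$, and define
$$\Gamma=\sum_{t<L}\mathbb Ed(X_t)\,\mathbb EG_{t+1},\qquad\Gamma'=\sum_{t<L}\mathbb E'd(X_t)\,\mathbb E'G'_{t+1}.$$
Neither quantity involves the policy. We bound $|\Delta_k-\Gamma|$ and $|\Gamma-\Gamma'|$ by the stated amount. Exchanging the parameters changes the sign of $d$, so the mirror of the first bound controls $|\Delta'_k+\Gamma'|$.

*Step 1: passing to one-step errors.* Let $\bar b_t=X_t$ if the arm is pulled in round $t$, and $\bar b_t=b_t$ otherwise. Put $\bar e_t=\bar b_t-\bar b'_t$. The belief updates give
$$e_{t+1}=\lambda\bar e_t+d(\bar b'_t)=\lambda'\bar e_t+d(\bar b_t). \tag{10}$$
Also, $|e_1|\le K\delta\lesssim1/\tau$ and $d(\bar b_t)=\mathbb E[d(X_t)\mid\mathcal H_{t+1}]$.

Let $Z=\sum_{\text{pulls}}e_tD_t$. By (10), $\sum_{\text{pulls}}|e_t|\le|e_1|+\sum_{t<L}|d(\bar b_t)|$. Hence $\sum_{\text{pulls}}|e_tD_t|\lesssim L$, and Lemma 10(c) gives
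$$\mathbb EZ^2\lesssim1+L\tau^2\sum_xo_x\delta_x^2\lesssim1+L^2\mathcal E.$$
Removing the truncation in (8) and applying Lemma 8 yields $|\Delta_k-\mathbb EZ|\lesssim\Phi$.

By Lemma 9(b,c), the first form of (10) telescopes to
$$\mathbb EZ=e_1\sigma_1+\sum_{t<L}\mathbb E[d(\bar b'_t)\sigma_{t+1}].$$
Replacing $\bar b'_t$ by $\bar b_t$ changes this by at most a quantity of order
$$\tau\delta\sum_t\mathbb E|e_t|\lesssim\tau^2\delta\Big(|e_1|+\sum_xo_x|\delta_x|\Big)\lesssim\Phi.$$
The arms are independent both given $\mathcal H_{t+1}$ and without this conditioning. Thus $\mathbb E[d(\bar b_t)M_t]=\mathbb Ed(X_t)\,\mathbb EG_{t+1}$. With $r_s=|\sigma_s-\mathbb E[G_s\mid\mathcal H_s]|$, we conclude that
$$|\Delta_k-\Gamma|\lesssim\Phi+\sum_{s=2}^L\mathbb E\big[|d(\bar b_{s-1})|\,r_s\big]. \tag{11}$$
Here $r_s\le w_s$ and $r_s\lesssim\tau$.

*Step 2: the sum in (11).* Suppose the context in round $s$ is $(x,j)$. Write $y=1-x$ and $f^-=f(x,j-1)$, with $f(x,0)=0$. Then
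$$|d(\bar b_{s-1})|\le|\delta_x|(1-f^-)+|\delta_y|f^-,\qquad|\delta_z|\le3\eta_za_z+2\rho_z^2.$$
The terms in $\rho_z^2$ contribute $\lesssim\tau\sum_zo_z\rho_z^2\lesssim L\mathcal E$. Since $q(1-f(x,j))\ge a_y$, we have $a_yf^-\le qv_s$. By Lemma 9(a), the terms in $\eta_y$ contribute $\lesssim L\eta/\tau$.

It remains to bound $\mathbb E\sum_s\eta_x\xi_s$, where $\xi_s=a_x(1-f^-)r_s$. The inequality $1-f(x,j)\ge\lambda(1-f^-)$ gives $a_x(1-f^-)g_j\le2v_s$. Therefore
$$\xi_s\lesssim\frac1{\min(j,\tau)},\qquad\xi_s\le a_xw_s. \tag{12}$$
The sum of $\xi_s$ over a gap of length $n$ is thus $\lesssim1+n/\tau$. Gaps with $n>\tau$ contribute $\lesssim L\eta/\tau$ in total. Rounds after the last pull contribute $\lesssim1$.

In a gap with $n\le\tau$, use (9) to replace $\eta_x$ by $\eta(x,n)$. This also costs $\lesssim L\eta/\tau$ in total. By the geometric mean of the two bounds in (12), Cauchy–Schwarz and (9), what is left satisfies
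$$\sum\eta(x,n)\xi_s\lesssim\Big(\sum_{\text{gaps},\,n\le\tau}na_x\eta(x,n)^2\Big)^{1/2}\Big(\sum_s\frac{w_s}{j_s}\Big)^{1/2}\lesssim\Big(I\sum_s\frac{w_s}{j_s}\Big)^{1/2}, \tag{13}$$
where $j_s$ is the lag in round $s$.

By Lemma 9(b,c), $w_s\lesssim1+\mathbb E[\text{time until the next pull or the end}\mid\mathcal H_s]$. A gap of length $n$ contributes at most $n(1+\log n)$ to the resulting sum, so $\mathbb E\sum_sw_s/j_s\lesssim L$.

Use (13) on $\{I\le1\}$. On $\{I>1\}$, which has probability $\lesssim\mathcal E$, its left side is $\lesssim L$. The expectation is therefore $\lesssim\Phi$, and $|\Delta_k-\Gamma|\lesssim\Phi+L\eta/\tau$.

*Step 3: comparing $\Gamma$ and $\Gamma'$.* Let $\ell=\lceil2\tau\log L\rceil\lesssim\tau$. If $s+\ell\le L$, then $\lambda^\ell,\lambda'^\ell\le1/L$. By (3), cutting the horizon after $\ell$ rounds changes $G_s$ and $G'_s$ by $\lesssim1$.

Apply Lemma 1 in both directions to the shortened problems, conditionally on the states in round $s$. Arm $k$ starts from the same state in both systems, so by (2) it has at most $\ell\tau\delta$ expected mismatches. Hence
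$$|\mathbb EG_s-\mathbb E'G'_s|\lesssim1+\tau^2\delta+\sum_{i\ne k}\ \sum_{s\le t<s+\ell,\ t\le L}\psi_i(t).$$
Multiply by $\mathbb E'|d(X_{s-1})|$ and sum over $s$. The first term gives $\sum_xo'_x|\delta_x|\lesssim L\eta/\tau$. The second gives $\lesssim L\mathcal E$ by Lemma 10(c). For the third, the inequality $|d|\psi\le\tau d^2+\psi^2/\tau$ and Lemma 10(c,d) give a total of order at most
$$\tau^2\sum_xo'_x\delta_x^2+\sum_{i,t}\psi_i(t)^2\lesssim\Phi.$$
Finally, $|\mathbb Ed(X_t)-\mathbb E'd(X_t)|\le2\delta\psi_k(t)$. The remaining part of $\Gamma-\Gamma'$ is therefore $\lesssim\tau\delta\sum_t\psi_k(t)\lesssim\Phi$, by (2) and Lemma 10(c). ∎

### A.6 A sensitive policy is informative

**Lemma 13.** *A slow arm satisfies either $L\eta/\tau\lesssim\Phi$ or $\mathcal V\lesssim L+B(\theta)$.*

*Proof.* If $\tau$ or $\tau'$ equals $L$, the first alternative holds. So assume $\tau=1/q<L$ and $\tau'=1/q'<L$. Choose $x$ with $a_x\ge q/2$, and put $y=1-x$. Call a gap *short* if its length is at most $\tau/30$. Let $U$ be the total length of the short gaps from $x$.

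*Step 1: we show that $\mathcal V\lesssim L+\tau\,\mathbb EU$.* Suppose a pull in round $t$ shows $x$, and the next pull is in round $t+n$. If there is no next pull, take $n=L+1-t\le K$ and $M_{t+n}=0$.

At lag $\lceil\sqrt\tau\rceil$ from $x$, the belief has variance $\gtrsim1/\sqrt\tau$. Lemma 9(a) therefore gives $w\lesssim\sqrt\tau$ at that lag. Iterating Lemma 9(c) until that lag or the next pull yields
$$w_{t+1}\lesssim\mathbb E[\min(n,\sqrt\tau)\mid\mathcal H_{t+1}].$$
We also have $|M_t|\le|\sigma_{t+1}|+w_{t+1}$ and $\sigma_{t+1}=\mathbb E[\lambda^{n-1}\sigma_{t+n}\mid\mathcal H_{t+1}]$. By Lemma 9(b), for some $C_1\lesssim1$,
$$|M_t|\le\mathbb E\big[\lambda^n|M_{t+n}|+C_1\min(n,\sqrt\tau)\,\big|\,\mathcal H_{t+1}\big].$$
Apply Jensen's inequality and $(u+v)^2\le u^2/\alpha+v^2/(1-\alpha)$ with $\alpha=\lambda^{n/2}$:
$$M_t^2\le\mathbb E\Big[\lambda^{3n/2}M_{t+n}^2+C_1^2\,\frac{\min(n^2,\tau)}{1-\lambda^{n/2}}\,\Big|\,\mathcal H_{t+1}\Big]. \tag{14}$$
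The last term is $\lesssim\tau n$ if $n\le\tau/30$, and $\lesssim\tau$ otherwise. Its sum over the pulls that show $x$ is therefore $\lesssim L+\tau U$.

Let $p_t=\mathbb P(X_t=x\mid\mathcal H_t)$. Since $M_t$ does not depend on the observation of this arm, summing (14) over the pulls that show $x$ gives
$$\mathbb E\sum_{\text{pulls}}\Big(p_t-\lambda^{3n/2}\,\mathbf 1\{\text{the gap is from }x\}\Big)M_t^2\lesssim L+\tau\,\mathbb EU.$$
In this display, $n$ is the length of the gap that ends in round $t$.

For a gap from $y$, the coefficient is $p_t\ge v_t$. For a gap from $x$, we have $p_t\ge\lambda^n$, so the coefficient is at least $p_t-p_t^{3/2}\ge v_t/2$. This proves Step 1.

*Step 2: a lower bound on $I$.* We find a random variable $S\le2L/\tau$ with $I\gtrsim\eta^2S$.

Suppose first that $\eta_x\ge\eta/10$. By (9), each short gap from $x$ has $\eta(x,n)\ge\eta/20$ and $h^2\gtrsim\eta^2n/\tau$. We take $S=U/\tau$. Step 1 then gives $\mathcal V\lesssim L+\tau^2\,\mathbb ES$.

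Suppose instead that $\eta_x<\eta/10$, so that $\eta=\eta_y$. Since $(a_x+a'_x)/(q+q')\ge1/6$, we have $\operatorname{rel}(q,q')\le0.85\eta$. By (9), $\eta(y,n)\ge0.15\eta$ for every $n$. We take $S=\sum_{\text{gaps from }y}f(y,n)$.

In this case, $\mathbb ES$ is the expected number of observed changes from $y$ to $x$. The expected number from $x$ to $y$ is at least $\mathbb EU/(4\tau)$. Observed changes alternate, so
$$\mathcal V\lesssim L+\tau^2\,\mathbb ES+\tau^2\,\mathbf 1\{x_k=x\}.$$
If $a_y\tau^3\le L$, the last term is at most $B(\theta)$. If $a_y\tau^3>L$, note that $\mathbb P(X_t=y)\ge a_xg_{t-1}$ implies $o_y\gtrsim L$. Lemma 10(a) then gives
$$\mathcal E\gtrsim\tau\rho_y^2\gtrsim\tau a_y\eta^2\ge L\eta^2/\tau^2,$$
which is the first alternative.

*Step 3.* We may now assume that $\mathcal V\lesssim L+B(\theta)+\tau^2\,\mathbb ES$. If $\tau^2\,\mathbb ES\le L$, the second alternative holds. Otherwise, Lemma 8 and $S\le2L/\tau$ give
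$$\mathcal E\gtrsim\mathbb E\min(1,\eta^2S)\gtrsim\mathbb ES\cdot\min(\eta^2,\tau/L)\ge\min(L\eta^2/\tau^2,\ 1/\tau).$$
Since $\eta\le1$, this implies $L\eta/\tau\lesssim\sqrt{L\mathcal E}+L\mathcal E$. ∎

*Proof of Lemma 4.* For an arm that is not slow, Lemma 11 gives $|\Delta_k|+|\Delta'_k|\lesssim\Phi$. For a slow arm, apply Lemma 13 and its mirror image. If either gives the first alternative, Lemma 12 yields $|\Delta_k+\Delta'_k|\lesssim\Phi$. If both give the second, Lemma 11 yields
$$|\Delta_k|+|\Delta'_k|\lesssim\Phi+\sqrt{\mathcal E\,(B(\theta)+B(\theta'))}.$$
Summing over the arms in (8) completes the proof. ∎

## B Proof of Lemma 5

Counting contexts, as in Jung and Tewari (2019), would lose a factor of $L$. We instead combine a likelihood bound in the style of Zhang (2006) and Shtarkov (1987) with the elliptical potential argument (Abbasi-Yadkori et al., 2011).

*Step 1: the sample fits the past.* Let $\beta_l$ be the sum of $h^2$, for the pair $(\theta_l,\theta^\star)$, over all pulls in episodes before $l$. Write the probability of a history $\mathcal H$ as $\alpha(\mathcal H)p_\theta(\mathcal H)$. Here $\alpha$ collects the probabilities of the actions, and $p_\theta$ those of the observations. Let $\bar p=\int p_\theta\,dQ$.

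The triple $(\theta^\star,\theta_l,\mathcal H)$ has density $\alpha p_{\theta^\star}p_{\theta_l}/\bar p$ with respect to $Q\otimes Q$ and counting measure. Each observation has Hellinger affinity $1-h^2/2\le e^{-h^2/2}$. Hence, for each fixed pair of parameters,
$$\sum_{\mathcal H}\alpha\sqrt{p_{\theta^\star}p_{\theta_l}}\,e^{\beta_l/2}\le1.$$
By Cauchy–Schwarz,
$$\big(\mathbb Ee^{\beta_l/4}\big)^2\le\sum_{\mathcal H}\alpha\iint\frac{(p_\theta p_{\theta'})^{3/2}}{\bar p^2}\,dQ\,dQ\le\sum_{\mathcal H}\alpha\sup_\theta p_\theta\le\sum_{\text{full paths}}\sup_\theta\mathbb P_\theta(\text{path}).$$
The last step holds because $\alpha$ sums to one over the histories consistent with a given path of all the arms.

The probability of a path depends only on each arm's initial state and four transition counts. The last sum is therefore at most $(2T^4)^K$. By Markov's inequality, there is a number $\beta\lesssim1$ with $\mathbb P(\beta_l>\beta)\le1/T$ for all $l$.

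*Step 2: the contexts have small dimension.* We construct features $\varphi(k,x,n)\in\mathbb R^D$ for $n\le2L$, with $D\lesssim1$ and $\|\varphi\|\le2$. For every $\theta$, both $\sqrt f$ and $\sqrt{1-f}$ will be within $1/T$ of linear functions of $\varphi$ whose coefficients are bounded by $2$.

Treat each lag $n<2\gamma^{-1}\log T$ as a singleton. Partition the remaining lags into intervals $[n_0,n_0+r/2]$, where $r=n_0/(2\log T)$. There are $\lesssim1$ pieces.

On one interval, write $f=\omega(1-\lambda^n)$ with $\omega=a_x/q\in[0,1]$. If $q=0$, then $f=0$ and there is nothing to prove. If $|\lambda|^{n_0}\le T^{-2}$, both square roots are within $1/T$ of constants. This case includes every $\lambda\le0$.

Otherwise $\lambda=e^{-\kappa}$ with $0<\kappa r<1$. On the complex disc $|z-n_0|\le r$, the functions $1-e^{-\kappa z}$ and $1-\omega+\omega e^{-\kappa z}$ have positive real part and modulus at most $2$. Their square roots are analytic there. By Cauchy's estimate, their Taylor coefficients in $(z-n_0)/r$ are at most $2$ in absolute value. Truncation at degree $\lceil\log_2T\rceil+1$ has error at most $1/T$ on the interval.

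We take these monomials as features, with a separate block of coordinates for each arm, state and interval. Each singleton gets one constant feature.

*Step 3: summing over episodes.* Let $W_l$ be the sum of $\varphi\varphi^\top$ over the pulls in episode $l$, and put $\Sigma_l=\mathrm{Id}+\sum_{j<l}W_j$. Let $u_1,u_2$ be the differences between the coefficient vectors of $\theta_l$ and $\theta^\star$ for the two square roots. In every context, $h$ is within $3/T$ of $(\langle u_1,\varphi\rangle^2+\langle u_2,\varphi\rangle^2)^{1/2}$.

On $\{\beta_l\le\beta\}$ we therefore have $u_i^\top\Sigma_lu_i\lesssim1$, and so
$$I_l\lesssim\operatorname{tr}(\Sigma_l^{-1}W_l)+1/T.$$
Finally, $1+\operatorname{tr}(\Sigma_l^{-1}W_l)\le\det\Sigma_{l+1}/\det\Sigma_l$, which gives
$$\sum_l\min\{1,\operatorname{tr}(\Sigma_l^{-1}W_l)\}\le2\log\det\Sigma_{m+1}\lesssim1.$$
The events $\{\beta_l>\beta\}$ add at most $m/T\le1$ in expectation. ∎
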